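\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{proof}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ar}[1]{\overset{#1}{\to}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Model}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Ex}{\mathsf{E}\,}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\pol}{\mathrm{pol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Nf}{\mathrm{Nf}}
\newcommand{\Ne}{\mathrm{Ne}}
\newcommand{\up}{{\uparrow}}
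\newcommand{\down}{{\downarrow}}
\newcommand{\rl}[1]{\mbox{\sc #1}}

\begin{document}

\title{Monotonicity Reasoning in Full Structures:\\ A Friedman Theorem for Marked Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simply typed lambda calculus in which every arrow, at any depth in a type, is marked as monotone, antitone, or unrestricted. We give a finitary calculus and prove it complete for the full type hierarchies over arbitrary preorders. The conclusion may be any inequality between closed lambda terms with the same argument and result types. The hypotheses are such inequalities between everywhere defined terms that begin with a constant. There must be finitely many of them, unless each compares two terms of the same type.

Some finiteness condition is necessary, since consequence in full structures is not compact, even without variables. The calculus also contains a choice operator, and we exhibit an entailment with seven variable-free hypotheses that is equivalent to the Axiom of Choice. When in addition the hypotheses make no two constant-headed terms of different types equivalent, we obtain a Lyndon theorem for full structures, and the completeness for full structures of the variable-free calculus of Icard and Moss.
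\end{abstract}

\section{Introduction}

\paragraph{Tonicity inside types}
The determiner \emph{every} is antitone in its first argument and monotone in its second. With $p$ the type of predicates and $t$ the type of truth values, this can be recorded in the type $p\ar{-}p\ar{+}t$. Marks may also occur to the left of an arrow. A least fixed point operator has the type
\begin{equation}\label{eq-lfp}
(\beta\ar{+}\beta)\ar{+}\beta .
\end{equation}
It accepts only monotone functions, and it is monotone on them. Such \emph{marked types} have an evident semantics. One chooses a preorder for each base type and interprets $\sigma\ar{+}\tau$, $\sigma\ar{-}\tau$, and $\sigma\ar{\cdot}\tau$ by all monotone functions, all antitone functions, and all functions, ordered pointwise. These are the \emph{full structures}.

Types like (\ref{eq-lfp}) make the logic sensitive to which monotone functions exist. Suppose that $\Phi$ is monotone, $\Psi$ is antitone, and $\Phi\leq\Psi$, both having domain $\beta\ar{+}\beta$. If $f_1$ and $f_2$ have a \emph{monotone} common upper bound $g$, then
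\begin{equation}\label{eq-bound}
\Phi f_1\leq\Phi g\leq\Psi g\leq\Psi f_2 .
\end{equation}
The function $g$ need not have a name. A complete calculus must account for every way in which hypotheses can force such a function to exist.

\paragraph{Friedman's theorem and its ordered analogs}
Friedman~\cite{Friedman} proved that $\beta\eta$-conversion is complete for the full hierarchies of sets. For marked types, Icard and Moss~\cite{IM} gave a calculus without variables, and lambda calculi were developed by Tune~\cite{Tune} and by Icard, Moss, and Tune~\cite{IMT}. The completeness results in those works concern Henkin models.

Moss and Icard~\cite{MI} obtained the first result for full structures. Their theorem has three restrictions. There is no abstraction, marks are attached to constants and do not occur inside types, and any two points of a base preorder must have an upper and a lower bound. They ask for results without the second restriction, and without the third. They also show that universally quantified hypotheses cause incompleteness.

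\paragraph{What is proved here}
We remove the three restrictions together. Hypotheses will be \emph{admissible}: both sides are closed, are defined in every full structure, and have the form $c\,a_1\cdots a_k$ with $c$ a constant. The $a_i$ may contain abstractions. This covers all variable-free hypotheses and, after normalization, all inequalities between everywhere defined closed terms of base type. A set of hypotheses is \emph{homogeneous} if each compares two terms of the same type.

The main result, Theorem~\ref{thm-main}, concerns an admissible set $\Gamma$ that is finite or homogeneous. It says that the calculus of Figure~\ref{fig-rules} derives from $\Gamma$ exactly the inequalities between closed lambda terms that hold in all full models of $\Gamma$. A single full model refutes all the others.

Two features of this statement have no counterpart for Henkin models. Consequence is not compact (Theorem~\ref{thm-noncompact}), so no calculus with finite proofs is sound and complete for all admissible $\Gamma$. Also, our derivations use an operator that picks a point in each connected component, and a certain finite entailment is equivalent to the Axiom of Choice (Proposition~\ref{prop-choice}).

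We can say more if $\Gamma$ is homogeneous, or is finite and proves no equivalence between constant-headed terms of different types. Then a term is monotone in $x$ in all full models exactly when $x$ occurs only positively in its normal form (Theorem~\ref{thm-lyndon}). Under the same assumption the variable-free calculus of~\cite{IM} is complete for full structures (Theorem~\ref{thm-varfree}). For general finite $\Gamma$ it is incomplete.

\paragraph{The method}
The model has terms at the base types. To interpret a constant of type (\ref{eq-lfp}), we must convert every monotone function on terms into a provably monotone term, in an order-preserving way. We do this by applying the function to a generic variable and abstracting. The variables form a poset $C$, and ``generic'' refers to an ultrafilter on $C$. The difficulty is that a function may be monotone for reasons that no term reflects: it may use different terms in different regions of $C$, or exchange its argument for another variable. The Hales--Jewett theorem handles the first possibility. The geometry of $C$ and the choice operator handle the second.

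\paragraph{Related work}
The passage between terms and functions follows the normalization by evaluation of Berger and Schwichtenberg~\cite{BS}. Polarity of occurrences, and the question of Lyndon theorems for typed terms, go back to van Benthem~\cite{vB86,vB91}. Lyndon theorems for general models appear in~\cite{Tune}; see also~\cite[Section~4.2]{MI}, which has a variable-free version for weakly complete full structures. The use of a fresh pair $x\leq y$ to test monotonicity is taken from there. Our treatment of undefined terms is in the style of Scott~\cite{Scott}. Our counterexamples use marks to the left of an arrow, so they do not bear on the conjecture in~\cite{MI} about the unmarked language.

\subsection{Background: preorders, marks, and distance}

In a preorder, $p\equiv q$ means $p\leq q\leq p$. The \emph{marks} are $+$, $-$, and $\cdot$, and $m$ ranges over them. The first two are \emph{signs}, and $\varepsilon,\delta$ range over signs. Signs multiply as usual, and any product with a factor $\cdot$ is $\cdot$. We write $\leq^+$ for $\leq$ and $\leq^-$ for $\geq$. A function $f$ \emph{has mark $\varepsilon$} if $p\leq^\varepsilon q$ implies $f(p)\leq f(q)$. Every function has mark $\cdot$.

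The \emph{distance} $\dist(p,q)$ is the least number of steps from $p$ to $q$, where a step joins two comparable points. Points at finite distance lie in the same \emph{component}. Monotone maps do not increase distances. A function that is both monotone and antitone sends all points of a component to equivalent points.

\section{Syntax and Semantics}

\subsection{Marked terms and full structures}

Types are built from base types $\beta$ by the three constructors $\sigma\ar{m}\tau$. We call $m$ the \emph{first mark} of this type, and of any term having it. Put $\hat\beta=\beta$, and let the hat of $\sigma\ar{m}\tau$ be $\sigma\ar{\cdot}\hat\tau$. Types $\sigma$ and $\tau$ are \emph{related} if $\hat\sigma=\hat\tau$. So related types have the same argument types and the same final base type.

Fix a set of typed constants. Terms are built from constants and typed variables. If $t:\sigma\ar{m}\tau$ and $u:\sigma$, then $tu:\tau$. If $x:\sigma$ and $t:\tau$, then $\lambda^m x.t:\sigma\ar{m}\tau$. Subtyping is definable, as we recall in Section~\ref{sec-varfree}.

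A term is \emph{neutral} if it is $h\,a_1\cdots a_k$, where $h$ is a constant or variable and $k\geq0$. It is \emph{normal} if it is a neutral term of base type with normal arguments, or an abstraction with normal body. Marks do not affect normalization, so each term $t$ has a unique normal form $\nf(t)$, reached by $\beta$-reductions and $\eta$-expansions.

\begin{definition}
A \emph{full structure} has a nonempty preorder $\PP_\beta$ for each base type. The preorder $\PP_{\sigma\ar{m}\tau}$ consists of all functions $\PP_\sigma\to\PP_\tau$ that have mark $m$, ordered pointwise. Each constant $c:\sigma$ has a value $\sem c\in\PP_\sigma$.

Under a valuation of the variables, a term may or may not be \emph{defined}. Constants and variables are defined. The term $tu$ is defined if $t$ and $u$ are, and then $\sem{tu}=\sem t(\sem u)$. The term $\lambda^m x.t$ is defined if $t$ is defined for every value of $x$ and the resulting function has mark $m$. That function is then its value.
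\end{definition}

An \emph{inequality} is an expression $s\leq t$ with $s$ and $t$ of related types. It holds if both terms are defined and $\sem s\leq\sem t$. The comparison makes sense because $\PP_\sigma$ is a sub-preorder of $\PP_{\hat\sigma}$. We abbreviate $t\leq t$ by $\Ex t$. For instance, $\Ex\lambda^+x.t$ asserts that $t$ is monotone in $x$. We write $\Gamma\models s\leq t$ if $s\leq t$ holds in every full structure satisfying $\Gamma$.

A term is \emph{total} if it is defined in all full structures under all valuations. The \emph{polarity} of an occurrence in $t$ is the product of the first marks of $u$, taken over the subterms $uv$ of $t$ such that the occurrence lies in $v$. A term is \emph{well marked} if in each subterm $\lambda^\varepsilon x.u$, all free occurrences of $x$ in $u$ have polarity $\varepsilon$.

\begin{lemma}\label{lem-basic}
\begin{enumerate}
\item Whenever $t$ is defined, $\nf(t)$ is defined and has the same value.
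\item A well marked term $t$ is total. If all free occurrences of $x$ in it have polarity $\varepsilon$, then $\sem t$ has mark $\varepsilon$ as a function of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The usual substitution lemma holds for the substitution of defined terms. Hence a $\beta$-reduction or $\eta$-expansion inside a defined term preserves definedness and value. This gives (1). The assertions in (2) follow by simultaneous induction on $t$. For an application $uv$, change the value of $x$ first in $u$ and then in $v$.
\end{proof}

\begin{definition}
A set $\Gamma$ of inequalities is \emph{admissible} if both sides of each member are closed, total, and neutral. It is \emph{homogeneous} if the two sides of each member have the same type.
\end{definition}

From now on $\Gamma$ is admissible, except in Remark~\ref{rem-cantor}.

\subsection{Proof system}

Derivations may use auxiliary symbols $\rep:\sigma\ar{\cdot}\sigma$, one for each type. These are not counted as constants, and outside derivations they occur only where we say so. The rules are in Figure~\ref{fig-rules}. A conclusion $s\equiv t$ stands for both inequalities. We write $\Gamma\vdash s\leq t$ if there is a derivation whose undischarged assumptions belong to $\Gamma$.

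\begin{figure}[t]
\[
\infer[\rl{refl}]{\Ex h}{}
\qquad
\infer[\rl{def}]{\Ex s}{s\leq t}
\qquad
\infer[\rl{def}]{\Ex t}{s\leq t}
\qquad
\infer[\rl{trans}]{s\leq u}{s\leq t & t\leq u}
\qquad
\infer[\rl{conv}]{t\equiv\nf(t)}{\Ex t}
\]
\[
\infer[\rl{point}]{su\leq tu}{s\leq t & \Ex u}
\qquad
\infer[\rl{mono}]{tu\leq tv}{t:\sigma\ar{+}\tau & \Ex t & u\leq v}
\qquad
\infer[\rl{anti}]{tv\leq tu}{t:\sigma\ar{-}\tau & \Ex t & u\leq v}
\]
\[
\infer[\rl{abs}^{\cdot}]{\Ex\lambda^{\cdot}x.t}{\Ex t}
\qquad
\infer[\rl{abs}^{\varepsilon}]{\Ex\lambda^{\varepsilon}x.t}{\infer*{t\leq t[y/x]}{[x\leq^\varepsilon y]}}
\qquad
\infer[\rl{func}]{\lambda^m x.s\leq\lambda^{m'}x.t}{s\leq t & \Ex\lambda^m x.s & \Ex\lambda^{m'}x.t}
\]
\[
\infer[\rl{rep}_1]{t[u/x]\equiv t[\rep\,u/x]}{\Ex\lambda^+x.t & \Ex\lambda^-x.t & \Ex u}
\qquad
\infer[\rl{rep}_2]{t[\rep\,u/x]\equiv t[\rep\,v/x]}{\Ex\lambda^{\cdot}x.t & u\leq v}
\]
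\caption{The calculus. In ({\sc refl}), $h$ is a variable, a constant, or $\rep$. In ({\sc abs}) and ({\sc func}), the variables $x$ and $y$ occur in no undischarged assumption, and $y$ is distinct from $x$ and not free in $t$.\label{fig-rules}}
\end{figure}

\begin{proposition}[Soundness]\label{prop-sound}
For closed $s$ and $t$, if $\Gamma\vdash s\leq t$, then $\Gamma\models s\leq t$.
\end{proposition}

\begin{proof}
Given a full model of $\Gamma$, choose a point in each component of each $\PP_\sigma$. Let $\rep$ send each point to the chosen point of its component. Then $(\rl{rep}_2)$ is sound because $\rep$ is constant on components. The rule $(\rl{rep}_1)$ is sound because a function with both signs is constant on components up to $\equiv$. Lemma~\ref{lem-basic} covers (\rl{conv}), and the other rules restate the semantic definitions.
\end{proof}

\begin{example}\label{ex-choice}
Take constants $k_1,k_2:\beta\ar{+}\beta$, \ $k_1',k_2':\beta\ar{-}\beta$, \ $u:\beta\ar{\cdot}\beta$, and
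\begin{equation}\label{eq-PhiPsi}
\Phi:(\beta\ar{+}\beta)\ar{+}\beta,\qquad \Psi:(\beta\ar{+}\beta)\ar{-}\beta .
\end{equation}
Let $\Gamma_1$ consist of $\Phi\leq\Psi$ together with $k_i\leq k_i'$, $k_i'\leq k_i$, and $k_i\leq u$ for $i=1,2$. Put $g=\lambda^+x.u(\rep\,x)$. The rules $(\rl{rep}_2)$ and (\rl{abs}) give $\Ex g$. Since $k_i\equiv k_i'$, we have both $\Ex\lambda^+x.k_ix$ and $\Ex\lambda^-x.k_ix$. So $(\rl{rep}_1)$ and (\rl{point}) give $k_ix\equiv k_i(\rep\,x)\leq u(\rep\,x)$. Thus $k_i\leq g$, and as in (\ref{eq-bound}), $\Gamma_1\vdash\Phi k_1\leq\Psi k_2$.
\end{example}

\subsection{The syntactic preorders of shapes}\label{sec-shapes}

The model will be built from an auxiliary system without substitution. Its objects are normal and neutral terms in which the free variable occurrences are anonymous holes. Its inequalities record how the contents of each hole may change.

\begin{definition}
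We define typed \emph{neutral shapes} $n$ and \emph{normal shapes} $a$, with their \emph{holes}.
\begin{enumerate}
\item A constant is a neutral shape with no holes. The symbol $\Box_\sigma$ is a neutral shape of type $\sigma$ with one hole, of type $\sigma$.
\item If $n:\sigma\ar{m}\tau$ is neutral and $a:\sigma$ is normal, then $na:\tau$ is neutral. Its holes are those of $n$ and those of $a$, taken disjointly.
\item A neutral shape of base type is normal.
\item Let $a:\tau$ be normal, let $O$ be a set of holes of $a$ of type $\sigma$, and let $\Lambda\subseteq O$. Then $\lambda^m_{\Lambda,O}\,a$ is a normal shape of type $\sigma\ar{m}\tau$. Its holes are those of $a$ outside $O$.
\end{enumerate}
\end{definition}

If $\theta$ assigns terms to the holes of a shape $s$, then $s[\theta]$ is the term obtained by filling them. In doing so, $\lambda^m_{\Lambda,O}$ becomes $\lambda^m x$ for a fresh $x$, the holes in $\Lambda$ receive $x$, and those in $O\setminus\Lambda$ receive $\rep\,x$.

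In the other direction, a normal or neutral term $t$ has a shape $t^\sharp$. To obtain it, normalize the arguments, replace all variable occurrences by holes, and replace $\lambda^m x$ by $\lambda^m_{O,O}$, where $O$ is the set of occurrences of $x$ that it binds.

A hole is named by its \emph{address}. This is the path to it from the root, with the type of the argument recorded at each application on the path. We use the same letter for a hole of a shape and the corresponding hole of a part of it. Two neutral shapes have the same \emph{sort} if their types are related, and two normal shapes have the same sort if their types are equal. A sort and a nonempty address determine the sort of the immediate part containing the hole.

\begin{definition}\label{def-shape-order}
By simultaneous induction we define the \emph{good} shapes and relations $s\leq_w t$. Here $s$ and $t$ are good shapes with the same sort and the same holes, and $w$ assigns to each hole $o$ a word $w_o$ over $\{+,-,*\}$. An instance $s\leq_w s$ is a \emph{loop}. We write $\pol(s,o)$ for the set of signs that occur in $w_o$ for some loop $s\leq_w s$.

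Constants and $\Box_\sigma$ are good, and $na$ is good if $n$ and $a$ are. The shape $\lambda^m_{\Lambda,O}\,a$ is good if $a$ is good and either $m$ is $\cdot$ or $m\in\pol(a,o)$ for all $o\in\Lambda$. The following rules apply when the shapes in the conclusion are good.
\begin{itemize}
\item[(S0)] $s\leq s$, with all words empty. If $s\leq_v t\leq_w u$, then $s\leq_{vw}u$.
\item[(S1)] $\Box_\sigma\leq_+\Box_\sigma$.
\item[(S2)] $l^\sharp\leq r^\sharp$ for each $l\leq r$ in $\Gamma$. These shapes have no holes.
\item[(S3)] If $n\leq_w n'$, then $na\leq_w n'a$.
\item[(S4)] Let $a\leq_w a'$. If $n$ has first mark $+$, then $na\leq_w na'$. If it has first mark $-$, then $na'\leq_{w^\op}na$.
\item[(S5)] If $a\leq_w a'$, and $*$ occurs in $w_o$ for all $o\in\Lambda\triangle\Lambda'$, then $\lambda^m_{\Lambda,O}\,a\leq_w\lambda^m_{\Lambda',O}\,a'$.
\item[(S6)] If $s\leq_w s$ and both signs occur in $w_o$, then $s\leq_{w'}s$, where $w'$ is $w$ with $*$ appended at $o$.
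\end{itemize}
In (S3) and (S4), the holes of the unchanged part get the empty word, and $w^\op$ reverses each word and exchanges the signs. In (S5), the words at $O$ are dropped. We write $s\leq t$ if $s\leq_w t$ for some $w$.
\end{definition}

By induction, a word that contains $*$ contains both signs. Every derivation of $s\leq_w t$ flattens into a \emph{chain} $s=s_0\leq\cdots\leq s_r=t$ of \emph{steps}, each concluded by one of (S1)--(S6). If we repeatedly replace (S6) steps by chains for their premises, we obtain a \emph{plain} chain. It has no (S6) step, and the same signs occur at each hole as before.

We now interpret this system in the calculus. Let $\Delta$ be a finite set of inequalities between variables, and consider the terms $u$, possibly containing $\rep$, with $\Gamma\cup\Delta\vdash\Ex u$. On those of a given type, let $R_+$ be provable inequality and $R_-$ its converse. Let $R_*$ be the equivalence relation generated by $R_+$ and the pairs $(u,\rep\,u)$. A word denotes the composite of the relations for its letters. For assignments of such terms to holes, $\theta\mathrel{R_w}\theta'$ means that $\theta(o)\mathrel{R_{w_o}}\theta'(o)$ for all $o$.

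\begin{lemma}\label{lem-translation}
For all such $\Delta$, $\theta$, and $\theta'$:
\begin{enumerate}
\item If $s$ is good, then $\Gamma\cup\Delta\vdash\Ex s[\theta]$.
\item If $s\leq_w t$ and $\theta\mathrel{R_w}\theta'$, then $\Gamma\cup\Delta\vdash s[\theta]\leq t[\theta']$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on Definition~\ref{def-shape-order}, for all $\Delta$ at once. The three relations are reflexive. So for a loop $s\leq_w s$ with $\varepsilon$ in $w_o$, part (2) implies:
\begin{equation}\label{eq-onehole}
\mbox{if $\theta$ and $\theta'$ agree off $o$ and $\theta(o)\mathrel{R_\varepsilon}\theta'(o)$, then $s[\theta]\leq s[\theta']$ is provable.}
\end{equation}

In (1), only $\lambda^m_{\Lambda,O}\,a$ needs an argument. Write $a[u,v]$ for the instance of $a$ with $u$ in $\Lambda$, $v$ in $O\setminus\Lambda$, and $\theta$ elsewhere. Let $x,y,z$ be fresh. If $m$ is $\cdot$, apply $(\rl{abs}^\cdot)$ to $\Ex a[x,\rep\,x]$. If $m$ is a sign, add $x\leq^m y$ to $\Delta$. Using (\ref{eq-onehole}) once for each hole in $\Lambda$, we get $a[x,\rep\,x]\leq a[y,\rep\,x]$. We also have $\Ex\lambda^\cdot z.a[y,z]$, so $(\rl{rep}_2)$ gives $a[y,\rep\,x]\equiv a[y,\rep\,y]$. Now apply $(\rl{abs}^m)$.

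In (2), the rules (S0) and (S1) are immediate, and (S3) and (S4) follow from (\rl{point}), (\rl{mono}), and (\rl{anti}). For (S2), the term $l$ and the term given by $l^\sharp$ are provably defined and have the same normal form. So they are provably equivalent, and the same holds for $r$.

For (S5), extend $\theta$ and $\theta'$ to $O$ by $x$ and $\rep\,x$, according to $\Lambda$ and $\Lambda'$. At a hole in $O$, the two entries are equal or else the word contains $*$. So the induction hypothesis applies to the bodies, and (\rl{func}) finishes the case.

For (S6), it suffices to show that replacing the term at $o$ by an $R_*$-related one gives a provably equivalent instance of $s$. For provably comparable terms, use (\ref{eq-onehole}) with both signs. For $u$ and $\rep\,u$, put a fresh $x$ at $o$. By (\ref{eq-onehole}) and (\rl{abs}), both signed abstractions on $x$ are defined, so $(\rl{rep}_1)$ applies.
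\end{proof}

\subsection{Digression: choice, and the form of the hypotheses}

The use of choice in Proposition~\ref{prop-sound} is forced by the consequence relation itself.

\begin{proposition}\label{prop-choice}
Over ZF, the entailment $\Gamma_1\models\Phi k_1\leq\Psi k_2$ of Example~\ref{ex-choice} is equivalent to the Axiom of Choice.
\end{proposition}

\begin{proof}
Choice gives the entailment by soundness. Conversely, let $(A_j)_{j\in J}$ be a family of disjoint nonempty sets with no choice function. Let $\PP_\beta$ have the following components: a chain $0<1$; each $A_j$, with all its points equivalent; and for each $j$ the poset
\[
\{p_j^1,p_j^2\}\cup\{a^*:a\in A_j\},
\]
whose only strict inequalities are $p^i_j<a^*$. Let $k_i$ and $k_i'$ send $A_j$ to $p^i_j$, let $u(a)=a^*$ for $a\in A_j$, and let all these functions be $0$ elsewhere.

A monotone $g\geq k_1,k_2$ would send each $A_j$ into $\{a^*:a\in A_j\}$ and be constant there. This would give a choice function, so there is no such $g$. Put $\Phi(g)=1$ if $k_1\leq g$, and $0$ otherwise. Put $\Psi(g)=0$ if $k_2\leq g$, and $1$ otherwise. Then $\Phi$ is monotone, $\Psi$ is antitone, and $\Gamma_1$ holds. But $\Phi(k_1)=1$ and $\Psi(k_2)=0$.
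\end{proof}

The rules other than $(\rl{rep}_1)$ and $(\rl{rep}_2)$ are provably sound in ZF. By the independence of choice~\cite{Cohen}, they do not derive this entailment, provided that ZF is consistent.

\begin{remark}\label{rem-cantor}
Neutrality of the hypotheses excludes the Cantor-style examples of~\cite{Awodey,MI}. With all marks equal to $\cdot$, take $i:(\beta\to\beta)\to\beta$, $r:\beta\to(\beta\to\beta)$, and the hypotheses $\lambda f.r(if)\equiv\lambda f.f$. By cardinality, all points of $\PP_\beta$ are equivalent in any full model. So $c\leq d$ follows for constants $c,d:\beta$. It is not derivable, since our rules hold in the continuous hierarchy over a nontrivial reflexive domain, with $\leq$ read as equality, marks ignored, and $\rep$ the identity.
\end{remark}

\section{Completeness for Full Structures}

Throughout this section, $\Gamma$ is admissible and is finite or homogeneous. All shapes are good unless their goodness is at issue.

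\subsection{Lemmas on finite colorings}

There may be infinitely many shapes above a given one, but the behavior of a hole along a chain is controlled by finitely many colors. The first lemma is the only place where we use the assumption that $\Gamma$ is finite or homogeneous.

\begin{lemma}\label{lem-types}
The neutral shapes of each sort have a finite coloring with the following property. If $n\leq n''\leq n'$, and $n$ and $n'$ have the same color, then $n$ is equivalent to a neutral shape of the same type as $n''$.
\end{lemma}

\begin{proof}
If $\Gamma$ is homogeneous, comparable shapes have the same type, and one color suffices. Let $\Gamma$ be finite. Call a neutral sort \emph{active} if it contains a type obtained from the type of a side of a hypothesis by deleting zero or more initial arguments. There are finitely many active sorts. If $na$ has an inactive sort, so does $n$. By induction on derivations, comparable shapes of an inactive sort have the same type, so again one color suffices.

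We treat the active sorts by downward induction on the number of arguments in the type. The color of $n$ records, for each side $l$ of a hypothesis, whether $n\leq l^\sharp$ and whether $l^\sharp\leq n$. If $n=n_1a$ and $n_1$ has an active sort, it also records the sort and color of $n_1$.

Take a plain chain from $n$ through $n''$ to $n'$. If it has an (S2) step, then $n\leq l^\sharp\leq n'$ for some $l$. Equality of colors gives $n'\leq l^\sharp\leq n$, and so $n\equiv n''$.

Otherwise, either all shapes in the chain are equal, or $n,n'',n'$ are applications with function parts $n_1\leq n_1''\leq n_1'$. In the second case $n_1$ and $n_1'$ have the same color. So $n_1\equiv k$ for some $k$ of the same type as $n_1''$. If $n=n_1a$, then $n\equiv ka$, and $ka$ has the type of $n''$.
\end{proof}

\begin{lemma}\label{lem-colors}
For each sort and address $o$, the shapes of that sort with a hole at $o$ have a finite coloring, by \emph{$o$-colors}, such that:
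\begin{enumerate}
\item The $o$-color of $s$ determines $\pol(s,o)$.
\item If $s\leq_w t$, and $s$ and $t$ have the same $o$-color, then every sign in $w_o$ belongs to $\pol(s,o)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $o$. The color of $s$ records $\pol(s,o)$ and, if $o$ is nonempty, the $o$-color of the immediate part containing the hole. If $s=na$ with the hole in $a$, it also records the color of $n$ from Lemma~\ref{lem-types}.

For (2), take a plain chain from $s$ to $t$. It has no (S2) step, since there is a hole. If $o$ is empty, then $s=t$ and the chain is a loop.

Suppose that the hole lies in the body of an abstraction or in the function part of an application. The premises of the (S5) steps, respectively the (S3) steps, compose to an inequality between those parts of $s$ and $t$, with the same signs at $o$. By induction each of these signs occurs in a loop at that part of $s$. The loop lifts to $s$ by (S5) with $\Lambda'=\Lambda$, or by (S3).

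Finally, let $s=na$ and $t=n'a'$, with the hole in the arguments. Let $D$ be the set of first marks of the function parts in the (S4) steps. These parts lie between $n$ and $n'$. So Lemma~\ref{lem-types} gives, for each $\delta\in D$, a shape $n_\delta\equiv n$ with first mark $\delta$.

If $D$ is empty, so is $w_o$. If $D=\{\delta\}$, the premises of the (S4) steps compose to $a\leq_v a'$ or to $a'\leq_v a$. A sign $\varepsilon$ in $w_o$ comes from the sign $\delta\varepsilon$ in $v_o$. By induction, $\delta\varepsilon\in\pol(a,o)=\pol(a',o)$. Passing from $na$ to $n_\delta a$, applying (S4) to a loop at $a$, and returning to $na$, we get $\varepsilon\in\pol(s,o)$.

Suppose that $D=\{+,-\}$. An (S4) step with mark $\delta$ that changes the argument from $b$ to $b'$ can be replayed as
\[
nb\leq n_\delta b\leq n_\delta b'\leq nb' ,
\]
with the same word at $o$. Using $n_{-\delta}$ instead gives $nb'\leq nb$. So we can go from $na$ to $na'$ using every sign in $w_o$, and then return. This is the required loop.
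\end{proof}

Call a word \emph{$k$-short} if it is a concatenation of at most $k$ words, each a power of a single sign.

\begin{lemma}\label{lem-short}
For each sort and address $o$ there is a number $k_o$ with the following property. If $s\leq_w t$ and $w_o$ is not $k_o$-short, then $s\leq_{w'}t$ for some $w'$ that comes from $w$ by inserting letters and has $*$ in $w'_o$.
\end{lemma}

\begin{proof}
We use induction on $o$. If $o$ is empty, only $+$ can occur, and $k_o=1$ works. Otherwise let $k$ be the number for the immediate part containing the hole, let $q$ be the number of $o$-colors, and put $k_o=q+qk$. We may assume that $*$ does not occur in $w_o$.

Take a chain for $s\leq_w t$. From $s$, go to the last shape in the chain with the same $o$-color, take one more step, and repeat. This divides the chain into at most $q$ segments whose ends have equal colors, separated by fewer than $q$ single steps. Those steps change the color, so they are not loops.

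Since $w_o$ is not $k_o$-short, one of two things happens. The first is that some segment uses both signs at $o$. By Lemma~\ref{lem-colors}, its first shape then has a loop with both signs at $o$. Apply (S6) to this loop and insert the result in the chain. The second is that the word at $o$ of some single step is not $k$-short. That step comes by (S3), (S4), or (S5) from a premise about the part containing the hole. Apply the induction hypothesis to the premise, and then the same rule.
\end{proof}

\subsection{A poset of labels}

We will fill holes with points of a poset that admits no antitone map near the identity, even locally.

\begin{lemma}\label{lem-eight}
For each $j\geq1$ there is a finite connected poset $Q_j$ having no antitone map $\alpha:Q_j\to Q_j$ with $\dist(\alpha(p),p)\leq j$ for all $p$.
\end{lemma}

\begin{proof}
Let $A$ be the crown with points $a_i$, for $i$ modulo $2j+4$, where $a_i<a_{i\pm1}$ for even $i$. Let $Q_j$ consist of two copies $A$ and $A'$ of this crown, glued at $a_0$. Collapsing $A'$ to $a_0$ is a monotone retraction $r:Q_j\to A$.

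Suppose that $\alpha$ exists, and write $r\alpha(a_i)=a_{i+d_i}$ with $|d_i|\leq j$. Neighbors have comparable images, so $d_{i+1}-d_i$ is congruent to $0$, $-1$, or $-2$ modulo $2j+4$. Its absolute value is at most $2j$, so it equals one of these numbers. The differences sum to zero around the crown, and hence all $d_i$ equal one number $d$. As $a_0<a_1$, we have $a_d\geq a_{d+1}$, so $d$ is odd. Thus $r\alpha(a_0)\neq a_0$, which means that $\alpha(a_0)\in A\setminus\{a_0\}$. By symmetry $\alpha(a_0)\in A'\setminus\{a_0\}$, a contradiction.
\end{proof}

A \emph{line} in $Q^N$ is the image of a map $\iota:Q\to Q^N$ that puts its argument in a fixed nonempty set of coordinates and is constant in the others. The Hales--Jewett theorem~\cite{HJ} says that for finite $Q$ and each $j$ there is an $N$ such that every coloring of $Q^N$ with $j$ colors has a monochromatic line.

Let $N_j$ be such a number for $Q_j$ and $j$ colors. Let $K_j=Q_j^{N_j}$, with the product order, and let $C$ be the disjoint union of the $K_j$. So $C$ is countable and its components are the finite posets $K_j$. For a line $\iota:Q_j\to K_j$, both $\iota$ and the projection $\pi$ to a varying coordinate are monotone, and $\pi\iota$ is the identity.

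\begin{lemma}\label{lem-ultrafilter}
There is an ultrafilter $\UU$ on $C$ each of whose members contains a line of $K_j$ for infinitely many $j$.
\end{lemma}

\begin{proof}
Call a set \emph{thin} if it contains a line of $K_j$ for only finitely many $j$. If $r$ sets cover $C$, then for every $j\geq r$ one of them contains a line of $K_j$, so they are not all thin. The complements of thin sets therefore have the finite intersection property. Take an ultrafilter containing them.
\end{proof}

Fix $\UU$. ``Almost all'' refers to it, and it contains no finite set.

A \emph{labeled shape} is a pair $(s,\gamma)$, where $s$ is a good shape and $\gamma$ maps its holes to $C$. On $C$, let $R_+$ be $\leq$, let $R_-$ be $\geq$, and let $R_*$ relate points in the same component. Put
\[
(s,\gamma)\leq(t,\gamma')\quad\mbox{iff}\quad s\leq_w t\mbox{ and }\gamma\mathrel{R_w}\gamma'\mbox{ for some }w .
\]
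This is a preorder. Application and abstraction act on labeled shapes by keeping the labels of the remaining holes. For a labeled shape $s$, we write $s(o)$ for the label at $o$.

\begin{lemma}\label{lem-labeled}
The following hold for labeled shapes.
\begin{enumerate}
\item The map $c\mapsto(\Box_\sigma,c)$ is monotone. The application $na$ is monotone in $n$, and as a function of $a$ it has the first mark of $n$.
\item If $s\leq t$, then $s$ and $t$ have the same holes, and $s(o)$ and $t(o)$ lie in the same component.
\item If $s\leq t$, the two have the same $o$-color, and $\varepsilon\notin\pol(s,o)$, then $t(o)\leq^\varepsilon s(o)$.
\item Let $s\leq t$, and let $\lambda^m_{\Lambda,O}\,s$ and $\lambda^m_{\Lambda',O}\,t$ be good and of the same type. If $\dist(s(o),t(o))>k_o$ for all $o\in\Lambda\triangle\Lambda'$, then $\lambda^m_{\Lambda,O}\,s\leq\lambda^m_{\Lambda',O}\,t$.
\end{enumerate}
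\end{lemma}

\begin{proof}
Part (1) follows from (S1), (S3), and (S4), and (2) is immediate. For the rest, let $w$ witness $s\leq t$. In (3), Lemma~\ref{lem-colors} shows that $\varepsilon$ does not occur in $w_o$. Then neither does $*$, so $w_o$ is a power of $-\varepsilon$.

In (4), a $k$-short word relates only points at distance at most $k$. Also, a witness remains a witness when letters are inserted. So we may apply Lemma~\ref{lem-short} to each $o\in\Lambda\triangle\Lambda'$ in turn, and then use (S5).
\end{proof}

\subsection{The Abstraction Lemma}

A family of labeled shapes indexed by $C$ need not be almost everywhere constant. To give it a limit, we pass to an elementary extension. Let $M_0$ be the first-order structure whose elements are the labeled shapes and the points of $C$, with a symbol for every element and every finitary relation.

\begin{lemma}\label{lem-limit}
There are an elementary extension $M$ of $M_0$ and an elementary embedding $e:M^C/\UU\to M$.
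\end{lemma}

\begin{proof}
We use Ad\'amek's initial algebra construction~\cite{Adamek}. The ultrapower $F(M)=M^C/\UU$ is a functor on elementary extensions of $M_0$ and elementary embeddings. Define a chain by $M_{\xi+1}=F(M_\xi)$, with direct limits at limit ordinals. The map $j_{0,1}$ is the diagonal embedding, and $j_{\xi+1,\zeta+1}=F(j_{\xi,\zeta})$. For a limit $\zeta$, the map $j_{\zeta,\zeta+1}$ is induced by the maps $F(j_{\xi,\zeta})$ for $\xi<\zeta$.

Let $M=M_{\omega_1}$. Since $C$ is countable, each function $C\to M$ factors through some $M_\xi$ with $\xi<\omega_1$. Hence $j_{\omega_1,\omega_1+1}:M\to F(M)$ is onto. Let $e$ be its inverse.
\end{proof}

For elements $z_c\in M$ given for almost all $c$, let $\lim_c z_c$ be the image under $e$ of the class of $(z_c)$. By \L o\'s's theorem, a relation that holds for almost all $c$ holds of the limits. The elements of $M_0$ are named, so $\lim_c z=z$ for $z\in M_0$.

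Let $\Nf_\sigma$ and $\Ne_\sigma$ be the interpretations in $M$ of the sets of normal and of neutral labeled shapes of type $\sigma$. Once the types, addresses, finite sets of addresses, and components involved are fixed, each part of Lemma~\ref{lem-labeled} is first-order, and so holds in $M$. Finite sets do not grow in $M$. In particular there are no new $o$-colors, and no new points in any $K_j$.

\begin{lemma}[Abstraction Lemma]\label{lem-abstraction}
For each type $\sigma\ar{m}\tau$ there is a monotone map
\[
\mathrm{Abs}:\{\mbox{functions }C\to\Nf_\tau\mbox{ that have mark }m\}\longrightarrow\Nf_{\sigma\ar{m}\tau}
\]
with the following property. Let $a:\tau$ be a good normal shape, $O$ a set of its holes of type $\sigma$, and $\gamma$ a labeling of its other holes. Let $t_c$ be $a$ labeled by $\gamma$, with $c$ at all holes in $O$. If $t=(t_c)_{c\in C}$ has mark $m$, then $\lambda^m_{O,O}\,a$ is good and $\mathrm{Abs}(t)=(\lambda^m_{O,O}\,a,\gamma)$.
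\end{lemma}

\begin{proof}
Let $t=(t_c)_{c\in C}$ have mark $m$. Say that a finite set $O$ of addresses is the \emph{support} of $t$ if, for almost all $c$, it is exactly the set of holes of $t_c$ that have type $\sigma$ and a label in the component of $c$. There is at most one support. If $O$ is the support, put
\[
\Lambda(t)=\{o\in O:\mbox{for some }L\in\mathbb N,\ \dist(t_c(o),c)\leq L\mbox{ for almost all }c\}.
\]
These are the holes whose labels follow $c$.

\begin{claim}\label{claim-good}
If $t$ has support $O$, then $\lambda^m_{\Lambda(t),O}\,t_c$ is good for almost all $c$.
\end{claim}

\begin{proof}
Suppose not. Then $m$ is a sign, and there are $o\in\Lambda(t)$, a number $L$, and a set $Z\in\UU$ with the following properties. For $c\in Z$, the shapes $t_c$ all have the same $o$-color, $m\notin\pol(t_c,o)$, and $\dist(t_c(o),c)\leq L$.

By Lemma~\ref{lem-ultrafilter}, $Z$ contains a line $\iota:Q_j\to K_j$ with $j\geq L$. With $\pi$ its projection, define $\alpha:Q_j\to Q_j$ by
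\[
\alpha(p)=\pi(t_{\iota p}(o)).
\]
As $\pi$ does not increase distances, $\dist(\alpha(p),p)\leq j$. Let $p\leq q$. If $m$ is $+$, then $t_{\iota p}\leq t_{\iota q}$, and if $m$ is $-$, then $t_{\iota q}\leq t_{\iota p}$. In both cases Lemma~\ref{lem-labeled}(3), with $\varepsilon=m$, gives $t_{\iota q}(o)\leq t_{\iota p}(o)$. So $\alpha$ is antitone, contrary to Lemma~\ref{lem-eight}.
\end{proof}

If $t$ has support $O$, define
\[
\mathrm{Abs}(t)=\lim_c\ \lambda^m_{\Lambda(t),O}\,t_c .
\]
Send all families without a support to one fixed element of $\Nf_{\sigma\ar{m}\tau}$. Such an element can be made from a labeled hole of base type by vacuous abstractions.

To check monotonicity, suppose that $s_c\leq t_c$ for all $c$. By Lemma~\ref{lem-labeled}(2), either neither family has a support or they have the same one. In the first case we are done. In the second, let $o\in\Lambda(s)\setminus\Lambda(t)$, and let $L$ witness $o\in\Lambda(s)$. For almost all $c$ we have $\dist(s_c(o),c)\leq L$ and $\dist(t_c(o),c)>L+k_o$. Hence $\dist(s_c(o),t_c(o))>k_o$. The same holds for $o\in\Lambda(t)\setminus\Lambda(s)$. So Lemma~\ref{lem-labeled}(4) applies for almost all $c$, and $\mathrm{Abs}(s)\leq\mathrm{Abs}(t)$.

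Finally, consider the family in the statement. Almost all $c$ lie outside the finitely many components that $\gamma$ uses. So the support is $O$, and $\Lambda(t)=O$. Claim~\ref{claim-good} shows that $\lambda^m_{O,O}\,a$ is good, and $\mathrm{Abs}(t)$ is the limit of the constant family $(\lambda^m_{O,O}\,a,\gamma)$.
\end{proof}

\subsection{Completeness theorem}

\begin{theorem}[Completeness]\label{thm-main}
Let $\Gamma$ be admissible, and either finite or homogeneous. There is a full model $\Model_\Gamma$ of $\Gamma$ such that for all closed terms $s$ and $t$ of related types,
\[
\Gamma\vdash s\leq t\quad\mbox{iff}\quad\Gamma\models s\leq t\quad\mbox{iff}\quad\Model_\Gamma\models s\leq t .
\]
\end{theorem}

\begin{proof}
Take the full hierarchy over the preorders $\PP_\beta=\Nf_\beta=\Ne_\beta$. By recursion on the size of $\sigma$ we define monotone maps
\[
\up_\sigma:\Ne_\sigma\to\PP_\sigma,\qquad\down_\sigma:\PP_\sigma\to\Nf_\sigma ,
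\]
such that $n\leq n'$ implies $\up n\leq\up n'$ even when the types of $n$ and $n'$ are only related. At base types both maps are the identity. At $\sigma\ar{m}\tau$, put
\begin{equation}\label{eq-nbe}
(\up n)(p)=\up_\tau(n\ \down_\sigma p),\qquad
\down f=\mathrm{Abs}\Bigl(c\mapsto\down_\tau f\bigl(\up_\sigma(\Box_\sigma,c)\bigr)\Bigr).
\end{equation}
By Lemma~\ref{lem-labeled}(1) and induction, $\up n$ has mark $m$, and $\up$ preserves the order, also between related types. For the same reasons the family on the right of (\ref{eq-nbe}) has mark $m$ and depends monotonically on $f$. So $\down$ is defined and monotone by Lemma~\ref{lem-abstraction}.

Let $\Model_\Gamma$ interpret each constant $h$ by $\up h$. A map $\gamma$ from variables to $C$ determines the valuation $x\mapsto\up(\Box,\gamma(x))$. It also labels the holes of each shape $u^\sharp$, and we write $(u^\sharp,\gamma)$ for the result.

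\begin{claim}\label{claim-eval}
Let $u$ be normal or neutral, and defined in $\Model_\Gamma$ under the valuation given by $\gamma$. Then $u^\sharp$ is good. If $u$ is neutral, $\sem u=\up(u^\sharp,\gamma)$. If $u$ is normal, $\down\sem u=(u^\sharp,\gamma)$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem-basic}(1), we may assume that the arguments of a neutral $u$ are normal. We use induction on $u$. Constants and variables hold by definition, and applications follow from the first equation in (\ref{eq-nbe}). At base types the two assertions coincide.

Let $u=\lambda^m x.a$. The body is defined for all values of $x$. By induction $a^\sharp$ is good, and the family in the definition of $\down\sem u$ is $c\mapsto(a^\sharp,\gamma[x\mapsto c])$. This family has mark $m$ because $\sem u$ does. Both conclusions now follow from Lemma~\ref{lem-abstraction}.
\end{proof}

If $l\leq r$ belongs to $\Gamma$, then $l$ and $r$ are total. So their shapes are good, and (S2) gives $\sem l=\up l^\sharp\leq\up r^\sharp=\sem r$. Thus $\Model_\Gamma$ is a model of $\Gamma$.

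\begin{claim}\label{claim-defined}
If $u$ is defined in $\Model_\Gamma$ under all valuations, then $\Gamma\vdash\Ex u$.
\end{claim}

\begin{proof}
For normal $u$, this follows from Claim~\ref{claim-eval} and Lemma~\ref{lem-translation}(1). In general we use induction on the size of $u$. Only the case $u=\lambda^\varepsilon x.v$ needs an argument. By induction we have $\Ex v$ and $\Ex v[y/x]$ for a fresh $y$. Let $f=\nf(u)$, so that $\Ex f$ by the normal case. From the assumption $x\leq^\varepsilon y$ we derive
\[
v\equiv fx\leq fy\equiv v[y/x],
\]
where each equivalence is between provably defined terms with the same normal form. Now apply $(\rl{abs}^\varepsilon)$.
\end{proof}

In view of soundness, it remains to show that $\Model_\Gamma\models s\leq t$ implies $\Gamma\vdash s\leq t$. Let $\hat s$ come from $\nf(s)$ by changing the marks on its initial $\lambda$'s to $\cdot$, and similarly for $\hat t$. These are normal terms of the same type, with the same values as $s$ and $t$. All subterms of $s$, $\nf(s)$, and $\hat s$ are defined under all valuations. So Claim~\ref{claim-defined}, (\rl{conv}), and (\rl{func}) give $\Gamma\vdash s\equiv\hat s$, and likewise $\Gamma\vdash t\equiv\hat t$. By Claim~\ref{claim-eval},
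\begin{equation}\label{eq-final}
\hat s^\sharp=\down\sem{\hat s}\leq\down\sem{\hat t}=\hat t^\sharp .
\end{equation}
This holds in $M$, and hence in $M_0$. Lemma~\ref{lem-translation}(2) gives $\Gamma\vdash\hat s\leq\hat t$, and so $\Gamma\vdash s\leq t$.
\end{proof}

\section{Variations and Extensions}

\subsection{Full poset structures}

If the base preorders are posets, so is every $\PP_\sigma$, and the following rule is sound. It is the analog of the rule in~\cite[Section~4.1]{MI}.
\[
\infer[\rl{pos}]{tu\leq tv}{\Ex t & u\leq v & v\leq u}
\]

\begin{theorem}
For admissible $\Gamma$ that is finite or homogeneous, the calculus with (\rl{pos}) is sound and complete for inequalities between closed terms in full poset structures.
\end{theorem}

\begin{proof}
For this proof only, add a kind of step to Definition~\ref{def-shape-order}.
\begin{itemize}
\item[(S7)] If $a\leq_v a'\leq_{v'}a$, then $na\leq_w na'$. Here $w_o$ is the word ${+}{-}{*}$ if $o$ is a hole of $a$ and both signs occur in $v_ov'_o$, and otherwise $w_o$ is empty.
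\end{itemize}
In Lemma~\ref{lem-translation}, the argument for (S6) gives $a[\theta]\equiv a[\theta']$, and the premises give $a[\theta']\equiv a'[\theta']$. So (\rl{pos}) handles (S7). Lemma~\ref{lem-types} is unaffected, since (S7) keeps the function part. So is Lemma~\ref{lem-short}, since the words of (S7) are empty or contain $*$.

In Lemma~\ref{lem-colors}, only the case of a hole in the argument changes. Steps by (S7) are reversible and may be replayed with any function part, so the argument for $D=\{+,-\}$ stands. If $D\subseteq\{\delta\}$, we compose the premises as before, and for each (S7) step we go forth, back, and forth between its arguments. If one of these steps has a nonempty word at $o$, the composite has both signs there. By induction $a$ then has a loop with both signs at $o$, and by (S7) so does $na$. If none does, the earlier argument applies.

Now let $(a,\gamma)\equiv(a',\gamma')$, witnessed by $v$ and $v'$. At a hole where $v_ov_o'$ lacks a sign, $\gamma(o)=\gamma'(o)$, because $C$ is a poset. So (S7) shows that application of labeled shapes respects $\equiv$. The map $\mathrm{Abs}$ respects $\equiv$ because it is monotone. We may therefore replace the $\Nf_\sigma$ and $\Ne_\sigma$ by their poset quotients in the proof of Theorem~\ref{thm-main}.
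\end{proof}

\subsection{A Lyndon theorem}

If $\Gamma$ makes a constant $g:\beta\ar{\cdot}\beta$ equivalent to a monotone one, then $gx$ is monotone in $x$ although $x$ does not occur positively. Equivalences across types turn out to be the only obstacle. Call $\Gamma$ \emph{coherent} if, for closed neutral terms $s$ and $t$, possibly with $\rep$ in their arguments, $\Gamma\vdash s\equiv t$ implies that $s$ and $t$ have the same type. The polarity of a hole in a shape is defined as for an occurrence in a term.

\begin{lemma}\label{lem-coherent}
Let $\Gamma$ be homogeneous or coherent. Every sign in $\pol(s,o)$ equals the polarity of $o$ in $s$. Consequently (S6) never applies, and $*$ occurs in no derivation.
\end{lemma}

\begin{proof}
First, equivalent neutral shapes have the same type. This is clear for homogeneous $\Gamma$. For coherent $\Gamma$, use induction on the number of arguments supplied. If the shapes have no holes, Lemma~\ref{lem-translation} and coherence apply. If they have holes, plain chains between them have no (S2) step. So either both are the same $\Box_\sigma$, or they are applications with equivalent function parts.

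Now use induction on $o$, and consider a plain chain from $s$ to $s$. If $o$ is empty, only $+$ occurs. If the hole is in a body or a function part, the premises compose to a loop at that part. If $s=na$ with the hole in $a$, then all function parts in the chain are equivalent, and so have the same first mark $m$. If $m$ is $\cdot$, the word at $o$ is empty. Otherwise the (S4) premises compose to a loop at $a$, and its signs are multiplied by $m$.
\end{proof}

\begin{theorem}\label{thm-lyndon}
Let $\Gamma$ be admissible, and either homogeneous, or finite and coherent. Let $t$ be defined in all full models of $\Gamma$ under all valuations. Then $\nf(t)$ is well marked. Moreover, $\sem t$ is monotone (antitone) in $x$ in all full models of $\Gamma$ iff every free occurrence of $x$ in $\nf(t)$ has polarity $+$ (respectively $-$).
\end{theorem}

\begin{proof}
A normal term that is defined in $\Model_\Gamma$ under all valuations has a good shape, by Claim~\ref{claim-eval}. By Lemma~\ref{lem-coherent} it is then well marked. This applies to $\nf(t)$. If $\sem t$ always has mark $\varepsilon$ in $x$, it also applies to $\lambda^\varepsilon x.\nf(t)$, which gives one direction. The other is Lemma~\ref{lem-basic}.
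\end{proof}

\begin{remark}
If $\Gamma$ is empty, neither (S2) nor (S6) applies, so a shape is comparable only with itself. By (\ref{eq-final}), total closed terms of the same type satisfy $\models s\leq t$ iff they have the same normal form. With all marks equal to $\cdot$, this is Friedman's theorem for the class of full structures.
\end{remark}

\subsection{The variable-free calculus}\label{sec-varfree}

The calculus of~\cite[Section~5]{IM} has subtyping and no abstraction. We restate it in our notation. The relation $\preceq$ is generated by $\beta\preceq\beta$ and
\[
(\sigma\ar{m}\tau)\preceq(\sigma'\ar{m'}\tau')\quad\mbox{if $\sigma'\preceq\sigma$, $\tau\preceq\tau'$, and $m'\in\{m,\cdot\}$.}
\]
The coercion of a term $u$ to a larger type is given by $u^\beta=u$ and, for the types just displayed, by $\lambda^{m'}x.(u\,x^\sigma)^{\tau'}$. The \emph{variable-free terms} are built from constants by forming $t(u)=t\,u^\sigma$, where $t$ has domain $\sigma$ and the type of $u$ is $\preceq\sigma$. They are closed, neutral, and well marked. So any set of inequalities between them is admissible.

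Write $\Gamma\vdash_0 s\leq t$ for derivability among variable-free terms by reflexivity, transitivity, and three further rules. From $s\leq t$ infer $s(u)\leq t(u)$. From $u\leq v$ infer $t(u)\leq t(v)$ if $t$ has first mark $+$, and infer $t(v)\leq t(u)$ if it has first mark $-$. These rules are sound, since coercions are monotone.

They are not complete. In Example~\ref{ex-choice}, the only variable-free arguments for $\Phi$ and $\Psi$ are $k_1$ and $k_2$, which are not provably comparable. So $\vdash_0$ puts only $\Phi(k_1)$ and $\Psi(k_1)$ above $\Phi(k_1)$. That set $\Gamma_1$ is not coherent, however.

\begin{theorem}\label{thm-varfree}
Let $\Gamma\cup\{s\leq t\}$ be variable-free, with $\Gamma$ either homogeneous, or finite and coherent. Then $\Gamma\models s\leq t$ iff $\Gamma\vdash_0 s\leq t$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-coherent}, (S6) is never used, and $\Lambda=\Lambda'$ in (S5). It follows that a shape without constants is comparable only with itself. Measure derivations by the number of uses of (S1)--(S5). Note also that a variable-free term can be recovered from its shape by erasing marks and $\eta$-reducing.

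For a variable-free $u$, the shape of the normal form of $u^\sigma$ is $G[u^\sharp]$, where, with the bound holes written as variables,
\[
G=\lambda^{m_1}x_1\cdots\lambda^{m_k}x_k.\,[\ ]\,X_1\cdots X_k .
\]
Here the $m_i$ are the successive marks of $\sigma$, and $X_i$ is a coercion of $x_i$. So $X_i$ has no constants, and $x_i$ occurs in it once, with polarity $+$. The context $G$ depends only on $\sigma$ and the argument types of $u$.

A derivation comparing $G[n]$ with a shape $a$ yields a derivation, no larger, comparing $n$ in the same direction with some $n'$ such that $a=G[n']$. To see this, remove the abstractions one at a time by composing premises of (S5). Then remove $X_k,\ldots,X_1$ by composing premises of (S3). No (S2) step intervenes, since $X_i$ has a hole, and the (S4) steps leave $X_i$ unchanged.

We claim that if $v$ is variable-free and $v^\sharp\leq^\varepsilon n$, then $n=v'^\sharp$ for a variable-free $v'$ with $\Gamma\vdash_0 v\leq^\varepsilon v'$. We use induction on the size of the derivation. Following its chain from the end at $v^\sharp$, we need only treat a single step. The rule (S1) does not apply, (S2) is a hypothesis, and (S3) follows from the induction hypothesis.

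For (S4), let $v=v_1(u)$, where $v_1$ has domain $\sigma$. By the previous paragraphs and induction, the step replaces $G[u^\sharp]$ by $G[u'^\sharp]$, where $u'$ is variable-free and $\vdash_0$ compares $u$ and $u'$ in the appropriate direction. The shape $G[u'^\sharp]$ is good. So by Lemma~\ref{lem-coherent}, each $m_i$ that is a sign equals the polarity of $x_i$, which is the $i$th mark in the type of $u'$. Since $u$ and $u'$ have the same argument types, the type of $u'$ is $\preceq\sigma$. Thus $v_1(u')$ is a variable-free term, and the step is a rule of $\vdash_0$. This proves the claim.

If $\Gamma\models s\leq t$, then (\ref{eq-final}) has the form $G[s^\sharp]\leq G[t^\sharp]$. Hence $s^\sharp\leq t^\sharp$, and the claim gives $\Gamma\vdash_0 s\leq t$.
\end{proof}

\subsection{Infinite sets of hypotheses}

\begin{theorem}\label{thm-noncompact}
Consequence in full structures is not compact, even for countable sets of variable-free inequalities.
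\end{theorem}

\begin{proof}
Take $\Phi$ and $\Psi$ as in (\ref{eq-PhiPsi}), and $u:\beta\ar{\cdot}\beta$. For $i=1,2$ and $n\in\mathbb N$, let $f_{i,n}$ have type $\beta\ar{+}\beta$ if $n$ is even and $\beta\ar{-}\beta$ if $n$ is odd. Let $\Gamma$ consist of
\[
\Phi\leq\Psi,\qquad f_{i,n}\leq f_{i,n+1},\qquad f_{i,n}\leq u .
\]

In a full model of $\Gamma$, let $r$ choose a representative of each component of $\PP_\beta$, and put $g=u\circ r$. This function is constant on components, and so it is monotone. For each $p$ there is a zigzag $p=p_0\leq p_1\geq p_2\leq\cdots p_n=r(p)$. Along it,
\[
f_{i,0}(p_0)\leq f_{i,0}(p_1)\leq f_{i,1}(p_1)\leq f_{i,1}(p_2)\leq\cdots\leq f_{i,n}(p_n)\leq u(p_n)=g(p).
\]
So $f_{1,0},f_{2,0}\leq g$. By (\ref{eq-bound}), $\Gamma\models\Phi(f_{1,0})\leq\Psi(f_{2,0})$.

Let $\Gamma_0\subseteq\Gamma$ be finite. The only closed neutral terms of function type are the constants. Interpret $f_{i,n}$, $u$, $\Phi$, and $\Psi$ over the chain $\omega+1$ as the constant functions with values $n$, $\omega$, $0$, and $1$. This model shows that $\Gamma_0$ is coherent.

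The calculus $\vdash_0$ compares no $f_{1,n}$ with any $f_{2,n'}$, and $u$ cannot be an argument of $\Phi$ or $\Psi$. So the terms $\Phi(f_{1,n})$ and $\Psi(f_{1,n})$, for even $n$, form an upward closed set under $\vdash_0$. By Theorem~\ref{thm-varfree}, $\Gamma_0\not\models\Phi(f_{1,0})\leq\Psi(f_{2,0})$.
\end{proof}

\section{Conclusion}

For admissible hypotheses that are finite in number or homogeneous, Theorem~\ref{thm-main} determines the logic of full structures with marks at all types and with abstraction. Beyond the rules that restate the semantics, it needs just one principle: each connected component has a representative. Theorems~\ref{thm-lyndon} and~\ref{thm-varfree} give conditions under which syntactic polarity marking already captures all monotonicity in the intended models.

Several questions remain. Consequence from a finite admissible set is now known to be recursively enumerable, but we have not shown that it is decidable. Our inequalities compare functions with the same argument types, and a hypothesis that compares two functions only on a subtype of their domain is not admissible. Finally, the proof depends on base preorders with components of large diameter. It does not determine the logic of marked types over smaller classes, such as the weakly complete preorders of~\cite{MI} or the structures with exactly two truth values.

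\end{document}
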